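\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bTheta}{\mathbf{\Theta}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

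\title{Dictionary-based approximation for model reduction:\\
almost exponential convergence\\ for any number of parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dictionary-based width of [Balabanov and Nouy, Part II] measures how well a solution manifold can be approximated with $r$ vectors selected, for each parameter value, among $K$ stored ones. We determine the exponent of its worst-case decay for problems that depend holomorphically on $p$ parameters, in the range $K=r^\nu$, $1\le\nu\le p$. The error is $\exp(-r^{\nu/p+o(1)})$. In particular, a dictionary of $r^p$ vectors always gives the almost exponential rate $\exp(-r^{1-o(1)})$. By contrast, on a uniformly elliptic diffusion problem, linear spaces and libraries of polynomially many subspaces are limited to $\exp(-r^{1/p+o(1)})$. The dictionary is explicit, the vectors are selected from binary digits without any search, and they are combined with fixed weights of $\ell_1$-norm at most $2$. We also show that the snapshots on a tensor Chebyshev grid with $\mathcal{O}(m)$ points per direction give accuracy $2^{-m}$ with $m^{\mathcal{O}(\log\log m)}$ terms, a number that does not depend on $p$. Both constructions can be combined with sketched minimal residual projection.
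\end{abstract}

\section{Introduction}

Let $\bu(\mu)$ be the solution of a parameter-dependent problem, for instance of a large linear system
\begin{equation}\label{eq:problem}
\bA(\mu)\bu(\mu)=\bb,\qquad \bA(\mu)=\bA_0+\sum_{j=1}^p\mu_j\bA_j,\qquad \mu\in\cP:=[-1,1]^p .
\end{equation}
A reduced model stores some vectors in an offline stage. In the online stage it approximates $\bu(\mu)$ by a linear combination of $r$ of them. The number $r$ is the size of the problem to be solved for each new parameter value, so one wants to know how fast the error can decay with $r$.

If the same $r$ vectors serve all parameter values, the answer is given by the Kolmogorov width of the manifold $\cM=\{\bu(\mu):\mu\in\cP\}$. For a holomorphic solution map this width is $\mathcal{O}(\exp(-cr^{1/p}))$, and greedy reduced bases inherit rates of this form~\cite{CD,BCDDPW}. The exponent $1/p$ cannot be improved in general. Sharp results on the linear widths of holomorphic classes and of holomorphic images can be found in~\cite{BaNi,LZ}. Thus an accuracy of $m$ binary digits requires a reduced dimension of order $m^p$.

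Two nonlinear remedies are in use. The first one keeps a library of $r$-dimensional subspaces, usually attached to a partition of $\cP$ as in $hp$-refinement~\cite{EPR,GM}. Its limits are described by the nonlinear widths of Temlyakov~\cite{Tem}, and bounds for piecewise polynomial libraries were proved in~\cite{BCDGJP}. The second one keeps a dictionary of $K$ vectors and lets any $r$ of them span the reduced space~\cite{KH,BN2,NP}. Balabanov and Nouy~\cite{BN2} introduced the corresponding width $\sigma_r(\cM;K)$ and identified $K=\mathcal{O}(r^\nu)$ as the computationally relevant regime. They showed that decay rates in this regime are stable under superposition of solutions, and they observed that a union of coordinate subspaces has a small dictionary but no small library. This leaves open whether dictionaries improve the convergence rate for ordinary parameter-dependent problems, which have neither structure.

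The present article shows that they do, with holomorphy as the only assumption. The proof adapts two ideas from computer algebra. The first is to evaluate a multivariate polynomial by interpolation along a curve that contains many points of a precomputed table~\cite{BKW,BGKM}. The closest source is the work of Bhargava, Ghosh, Kumar and Mohapatra~\cite{BGKM} on finite fields of small characteristic. There, the coefficients of the curve are the coordinates of the evaluation point over a subfield, and the procedure is iterated through smaller and smaller fields. The second idea is the inverse Kronecker substitution, which lowers the degree of a polynomial by adding variables~\cite{KU,GHHKS}. Over $\R$, two difficulties arise that have no counterpart in finite fields: the curves leave every bounded table, and interpolation can be unstable. The fast real algorithm of~\cite{GHHKS} works instead with modular reduction and Chinese remaindering. These operations are not linear over $\R$, so they give no reduced space and no bound on widths. In approximation theory, interpolation formulas on product grids whose weights have a dimension-free $\ell_1$-norm were obtained in~\cite{BKSVZ}. Here we also need a small \emph{number} of nonzero weights.

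\subsection{Contributions and outline}

Our main result is Theorem~\ref{thm:main}. For fixed $p$, every holomorphic solution map can be approximated to accuracy $2^{-m}$, uniformly on $\cP$, with
\[
r=m^{1+o(1)}\quad\text{vectors taken from a dictionary of}\quad K=m^{p+o(1)}\quad\text{vectors}.
\]
The storage is essentially that of a linear reduced model, while the online dimension is essentially that of a problem with one parameter. Moreover, $r$ does not depend on the size of the domain of holomorphy.

Theorem~\ref{thm:lower} provides lower bounds on a diffusion problem. Together the two theorems give the following worst-case errors, each of which is both an upper and a lower bound.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}\hline
Approximation with $r$ vectors & Error\\ \hline
one subspace & $\exp(-r^{1/p+o(1)})$\\
library of $r^\nu$ subspaces, any $\nu$ & $\exp(-r^{1/p+o(1)})$\\
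dictionary of $r^\nu$ vectors, $1\le\nu\le p$ & $\exp(-r^{\nu/p+o(1)})$\\ \hline
\end{tabular}
\end{center}
For $p\ge2$, a library needs $\exp(r^{1-1/p-o(1)})$ subspaces to match a dictionary of $r^p$ vectors on this problem. For $\nu>p$ we do not determine the exponent exactly, but we show that it lies between $1$ and $1+1/p$. Hence $1$ is the largest exponent that dictionaries of polynomial size can attain for all $p$.

The vectors in Theorem~\ref{thm:main} are combinations of Taylor coefficients. Theorem~\ref{thm:snap} treats dictionaries of snapshots. It has the larger sparsity $m^{\mathcal{O}(\log\log m)}$, but with absolute constants, so it also applies when $p$ grows with $m$.

The article is organized as follows. Section~\ref{sec:prel} fixes the setting. Section~\ref{sec:rule} constructs an interpolation rule on a lattice whose length is independent of the number of variables. Section~\ref{sec:dict} derives the two dictionaries and the online solver, and Section~\ref{sec:lower} contains the lower bounds. Proofs are collected in the Appendix.

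\section{Preliminaries}\label{sec:prel}

The solution space $U$ is a real or complex Hilbert space of any dimension. If $U$ is real, holomorphic maps take their values in its complexification. We write $\log$ for the logarithm in base $2$, and $|\alpha|=\sum_j\alpha_j$ for a multi-index $\alpha$.

\subsection{Widths of a solution manifold}

The library width~\cite{Tem} and the dictionary-based width~\cite{BN2} are
\begin{align*}
d_r(\cM;M)&=\inf_{\#\cL\le M}\ \sup_{\bu\in\cM}\ \min_{W\in\cL}\ \operatorname{dist}(\bu,W),\\
\sigma_r(\cM;K)&=\inf_{\#\cD\le K}\ \sup_{\bu\in\cM}\ \min_{W\in\cL_r(\cD)}\operatorname{dist}(\bu,W).
\end{align*}
Here $\cL$ is a family of subspaces of dimension at most $r$, $\cD$ is a subset of $U$, and $\cL_r(\cD)$ is the family of subspaces spanned by $r$ vectors of $\cD$, repetitions being allowed. The Kolmogorov width is $d_r(\cM;1)$. The definitions give
\begin{equation}\label{eq:compare}
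\sigma_r(\cM;K)\ge\max\{d_K(\cM;1),\ d_r(\cM;K^r)\}.
\end{equation}

\subsection{Holomorphic solution maps}

\begin{definition}
Let $0<\rho\le1$. A map $\bu:\cP\to U$ is \emph{$\rho$-holomorphic} if it has a holomorphic extension to $\{\mu+z:\mu\in\cP,\ z\in\C^p,\ \|z\|_\infty<\rho\}$ whose norm is everywhere at most $1$.
\end{definition}

Up to scaling, this property holds for many linear and nonlinear PDEs~\cite{CD}. In particular it holds for every uniformly well-posed system~\eqref{eq:problem}.

\begin{proposition}\label{prop:affine}
Suppose that for all $\mu\in\cP$ the operator $\bA(\mu):U\to U'$ in~\eqref{eq:problem} is invertible, with $\|\bA(\mu)\|\le a_{\max}$ and $\|\bA(\mu)^{-1}\|\le1/a_{\min}$. Put $\kappa=a_{\max}/a_{\min}$, and scale $\bb$ so that $\|\bb\|_{U'}\le a_{\min}/2$. Then $\bu$ is $\rho$-holomorphic with $\rho=1/(4\kappa)$.
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

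We shall use three forms of Cauchy's estimate. Let $\bv$ be holomorphic, with norm at most $S$, on a polydisc $\|z-z_0\|_\infty<R$. Let $\bt_\alpha$ be its Taylor coefficients at $z_0$, and let $\bv_N$ be its Taylor polynomial of total degree $N$. Then
\begin{align}
\|\bt_\alpha\|_U&\le S R^{-|\alpha|},\label{eq:c1}\\
\|\bv'(z_0)h\|_U&\le S\|h\|_\infty/R,\label{eq:c2}\\
\|\bv(z)-\bv_N(z)\|_U&\le S\,4^{-N}/3\qquad\text{for }\|z-z_0\|_\infty\le R/4.\label{eq:c3}
\end{align}
The last two follow by restricting $\bv$ to a complex line through $z_0$, so their constants do not involve the number of variables.

\section{Interpolation along digit curves}\label{sec:rule}

In this section $\bF$ is a $U$-valued polynomial of total degree at most $\Delta$ in any number $P$ of variables. We express its value at a point with $b$ binary digits after the point through a few values at nearby points with only $8$ such digits.

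\subsection{One level}

Let $a\ge0$, $\beta\ge1$ and $D\ge1$ be integers. Every $y\in2^{-a-\beta D}\Z$ has a unique expansion
\[
2^ay=\eta_0+\sum_{j=1}^D\eta_j2^{-\beta j},\qquad \eta_0\in\Z,\quad \eta_1,\dots,\eta_D\in\{0,\dots,2^\beta-1\}.
\]
We define its \emph{digit curve} by
\begin{equation}\label{eq:curve}
\gamma_y(z)=2^{-a}\sum_{j=0}^D\eta_jz^j .
\end{equation}
It satisfies $\gamma_y(2^{-\beta})=y$ and maps the integers into the coarser lattice $2^{-a}\Z$. For $N\ge2$ and $|z|\le N$ we have
\begin{equation}\label{eq:move}
|\gamma_y(z)-y|\le2^{-a}\bigl(2(2^\beta-1)N^D+1\bigr)\le2^{1+\beta-a}N^D .
\end{equation}
For a vector $y$ we apply~\eqref{eq:curve} to each coordinate, with a common variable $z$. Then $\bF\circ\gamma_y$ is a univariate polynomial of degree at most $\Delta D$, whatever the value of $P$. Its value at $2^{-\beta}$ can be recovered stably from its values at integers.

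\begin{proposition}\label{prop:weights}
Let $N\ge2$ be even and $0<t\le1/2$. There are real numbers $w_i(N,t)$, $-N\le i\le N$, such that
\[
\sum_{i=-N}^N|w_i(N,t)|\le1+6t\qquad\text{and}\qquad g(t)=\sum_{i=-N}^Nw_i(N,t)\,g(i)
\]
for every polynomial $g$ of degree at most $N$.
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

For even $\Delta$ and $N=\Delta D$ we obtain the exact identity
\begin{equation}\label{eq:onelevel}
\bF(y)=\sum_{i=-N}^Nw_i(N,2^{-\beta})\,\bF(\gamma_y(i)).
\end{equation}
By~\eqref{eq:move}, the points $\gamma_y(i)$ stay near $y$ as long as $\beta+D\log N$ is less than $a$. This allows $\beta D$ to be of order $a^2/\log N$. Up to a logarithmic factor, one application of~\eqref{eq:onelevel} therefore replaces the number of digits by its square root.

\subsection{The multilevel rule}

Fix an even integer $\Delta\ge2$ and an integer $b\ge8$, and put $\lambda=\log(2\Delta b)$. Start from $b_0=8$. As long as $b_{l-1}<b$, define
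\begin{equation}\label{eq:levels}
\beta_l=\Bigl\lceil\frac{b_{l-1}}2\Bigr\rceil,\quad
D_l=\min\Bigl\{\Bigl\lceil\frac{b_{l-1}}{4\lambda}\Bigr\rceil,\Bigl\lceil\frac{b-b_{l-1}}{\beta_l}\Bigr\rceil\Bigr\},\quad
b_l=b_{l-1}+\beta_lD_l,\quad N_l=\Delta D_l .
\end{equation}
Let $L$ be the first index with $b_L\ge b$. Algorithm~\ref{alg:rule} applies~\eqref{eq:onelevel} at the levels $L,\dots,1$.

\begin{algorithm}[ht]
\caption{Multilevel interpolation along digit curves}\label{alg:rule}
\textbf{Given:} $\Delta$, $b$, and a point $y\in2^{-b}\Z^P$.\\
\textbf{Output:} weights $c_i$ and points $e_i(y)\in2^{-8}\Z^P$, $1\le i\le r$.
\begin{enumerate}
\item Start with the list containing the single pair $(1,y)$.
\item For $l=L,\dots,1$, replace each pair $(c,y')$ of the list by the pairs
\[
\bigl(c\,w_i(N_l,2^{-\beta_l}),\ \gamma_{y'}(i)\bigr),\qquad -N_l\le i\le N_l,
\]
where $\gamma_{y'}$ is the digit curve with $(a,\beta,D)=(b_{l-1},\beta_l,D_l)$.
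\item Return the list $(c_i,e_i(y))_{1\le i\le r}$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:rule}
The length $r$ and the weights $c_i$ in Algorithm~\ref{alg:rule} depend only on $\Delta$ and $b$. They satisfy
\[
r\le b\,(5\Delta)^L,\qquad L\le3\log\log(2\Delta b)+4,\qquad\sum_{i=1}^r|c_i|\le2 .
\]
For every $P$, every $y\in2^{-b}\Z^P$ and every polynomial $\bF$ of total degree at most $\Delta$ in $P$ variables,
\begin{equation}\label{eq:rule}
\bF(y)=\sum_{i=1}^rc_i\,\bF(e_i(y)),\qquad\text{and}\qquad\max_i\|e_i(y)-y\|_\infty\le2\Delta .
\end{equation}
The points $e_i(y)$ are computed with $\mathcal{O}(P(L+1)r)$ arithmetic operations on integers of $\mathcal{O}(b+\log(\Delta+\|y\|_\infty))$ bits.
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

\section{Dictionary-based approximation}\label{sec:dict}

\subsection{Dictionary generation}\label{sec:gen}

Approximating a $\rho$-holomorphic map to accuracy $2^{-m}$ calls for a degree and a number of digits both of order $m$. The length of the rule~\eqref{eq:rule} is almost linear in the number of digits, is much more sensitive to the degree, and is independent of the number of variables. We therefore lower the degree by adding variables, as in~\cite{KU,GHHKS}.

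Fix integers $m\ge8$ and $s\ge1$, and set
\begin{equation}\label{eq:param}
J=\lceil4/\rho\rceil,\qquad Q=\lceil m^{1/s}\rceil,\qquad P=ps,\qquad\Delta=2psQ,\qquad b=m+p .
\end{equation}
Divide $\cP$ into $J^p$ equal cubes. On the cube with center $\mu^0$, expand
\[
\bu(\mu^0+x/J)=\sum_\alpha\bt_\alpha x^\alpha,\qquad x\in[-1,1]^p .
\]
Since $Q^s\ge m$, each exponent $\alpha_j<m$ can be written as $\alpha_j=\sum_{i=0}^{s-1}\alpha_{j,i}Q^i$ with $0\le\alpha_{j,i}<Q$. Define a polynomial in the $P$ variables $y_{j,i}$, and a map $Y:[-1,1]^p\to[-1,1]^P$, by
\begin{equation}\label{eq:lift}
\bF_{\mu^0}(y)=\sum_{|\alpha|<m}\bt_\alpha\prod_{j=1}^p\prod_{i=0}^{s-1}y_{j,i}^{\alpha_{j,i}},\qquad Y(x)_{j,i}=x_j^{Q^i}.
\end{equation}
Then $\bF_{\mu^0}$ has total degree at most $\Delta$, and $\bF_{\mu^0}(Y(x))=\sum_{|\alpha|<m}\bt_\alpha x^\alpha$. The dictionary consists of the values of these polynomials on a grid:
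\begin{equation}\label{eq:dict}
\cD=\Bigl\{\bF_{\mu^0}(y):\ \mu^0\text{ is a center},\ \ y\in\tfrac1{512\Delta}\Z^P\cap[-2,2]^P\Bigr\}.
\end{equation}
The vectors to be used for a given $\mu$ are found with Algorithm~\ref{alg:online}.

\begin{algorithm}[ht]
\caption{Online selection of the dictionary vectors}\label{alg:online}
\textbf{Given:} $\mu\in\cP$ and the parameters~\eqref{eq:param}.\\
\textbf{Output:} the indices of vectors $\bw_1(\mu),\dots,\bw_r(\mu)\in\cD$.
\begin{enumerate}
\item Write $\mu=\mu^0+x/J$, where $\mu^0$ is a center and $x\in[-1,1]^p$.
\item Find $\hat y\in2^{-b}\Z^P\cap[-2\Delta,2\Delta]^P$ with $\|\hat y-2\Delta Y(x)\|_\infty\le2^{-b}$.
\item Apply Algorithm~\ref{alg:rule} to $\hat y$, and select $\bw_i(\mu)=\bF_{\mu^0}\bigl(e_i(\hat y)/(2\Delta)\bigr)$, $1\le i\le r$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\bu$ be $\rho$-holomorphic on $[-1,1]^p$, let $m\ge8$, and take $s=\lceil\sqrt{\log m}\rceil$. The cardinality $K$ of the dictionary~\eqref{eq:dict} and the number $r$ of vectors selected by Algorithm~\ref{alg:online} satisfy
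\begin{equation}\label{eq:sizes}
K\le(m/\rho)^p\,2^{C\sqrt{\log m}\,\log\log m},\qquad r\le m\,2^{C\sqrt{\log m}\,\log\log m},
\end{equation}
where $C$ depends only on $p$. All vectors of $\cD$ have norm at most $2^p$, and
\begin{equation}\label{eq:main}
\sup_{\mu\in\cP}\Bigl\|\bu(\mu)-\sum_{i=1}^rc_i\bw_i(\mu)\Bigr\|_U\le2^{-m},\qquad\sum_{i=1}^r|c_i|\le2 .
\end{equation}
The weights $c_i$ depend only on $m$ and $p$.
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

\begin{corollary}[Decay of the dictionary-based width]\label{cor:rate}
If $\bu$ is $\rho$-holomorphic on $[-1,1]^p$, then for every $\nu\ge1$
\[
\sigma_r(\cM;r^\nu)\le\exp\bigl(-r^{\min\{\nu/p,\,1\}-o(1)}\bigr),\qquad r\to\infty .
\]
\end{corollary}
\begin{proof}See the Appendix.\end{proof}

For system~\eqref{eq:problem}, each $\bt_\alpha$ is obtained from the coefficients of lower order by one solve with $\bA(\mu^0)$. The offline stage thus needs $J^p\binom{m+p-1}{p}$ large solves, as for a piecewise Taylor model. For fixed $p$, Algorithm~\ref{alg:online} takes $m^{1+o(1)}$ arithmetic operations by Proposition~\ref{prop:rule}. It does not scan the dictionary. A parameter-independent linear quantity of interest is then given by~\eqref{eq:main} as a weighted sum of $r$ stored numbers. The formula is stable, since errors of size $\tau$ in the stored vectors change the result by at most $2\tau$.

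\begin{remark}
Holomorphy can be weakened to a Gevrey condition $\|\partial^\alpha\bu\|_U\le R^{|\alpha|}(\alpha!)^\gamma$ on $\cP$, with $\gamma\ge1$. Take $J=\lceil4pRm^{\gamma-1}\rceil$. Then $\|\bt_\alpha\|_U\le(4p)^{-|\alpha|}$ for $|\alpha|\le m$, and the Taylor remainder on each cube is at most $4^{-m}$. The proof of~\eqref{eq:main} uses no other property of $\bu$. So the same $r$ suffices, with $K\le m^{\gamma p+o(1)}$.
\end{remark}

\subsection{Dictionaries of snapshots}

Without the substitution~\eqref{eq:lift}, Proposition~\ref{prop:rule} gives a formula that involves only values of $\bu$.

\begin{theorem}\label{thm:snap}
For every integer $m\ge8$ there are an integer
\[
r\le m\,(10m)^{3\log\log(4m^2)+4}
\]
and real weights with $\sum_{i=1}^r|c_i|\le2$ that have the following property. Let $p\ge1$, $0<\rho\le1$ and $q=\lceil2^{15}m/\rho\rceil$. To each $\mu\in[-1,1]^p$ one can assign points $\mu^1,\dots,\mu^r$ of the Chebyshev grid $\{\cos(\pi j/q):0\le j\le q\}^p$ such that
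\[
\Bigl\|\bu(\mu)-\sum_{i=1}^rc_i\bu(\mu^i)\Bigr\|_U\le2^{-m}
\]
for every $\rho$-holomorphic map $\bu$.
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

The grid has $\mathcal{O}(m/\rho)$ points per direction, as in ordinary tensor interpolation. The number of snapshots used for one parameter value depends on neither $p$ nor $\rho$.

\subsection{Sketched minimal residual approximation}

Consider system~\eqref{eq:problem} in finite dimension, and let $\bR_U:U\to U'$ be the Riesz map. We use the following standard fact~\cite{Woo,BN1}. There is an absolute constant $C_0$ such that, for any fixed subspace $V\subset U$, a rescaled Gaussian embedding $\bTheta$ of $U$ with $k\ge C_0(\dim V+\log(1/\delta))$ rows satisfies
\begin{equation}\label{eq:embed}
\tfrac12\|\bv\|_U^2\le\|\bTheta\bv\|^2\le\tfrac32\|\bv\|_U^2\qquad\text{for all }\bv\in V
\end{equation}
with probability at least $1-\delta$.

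Let $U_r(\mu)$ be the span of the $r$ vectors selected in Theorem~\ref{thm:main} or in Theorem~\ref{thm:snap}, and let $K$ be the cardinality of the corresponding dictionary. Following~\cite{BN2}, define
\begin{equation}\label{eq:minres}
\bu_r(\mu)\in\arg\min_{\bw\in U_r(\mu)}\bigl\|\bTheta\bR_U^{-1}(\bb-\bA(\mu)\bw)\bigr\|.
\end{equation}

\begin{proposition}\label{prop:minres}
Under the assumptions of Proposition~\ref{prop:affine}, let
\[
k\ge C_0\bigl((p+1)r+1+r\log K+\log(1/\delta)\bigr).
\]
Then, with probability at least $1-\delta$,
\[
\sup_{\mu\in\cP}\|\bu(\mu)-\bu_r(\mu)\|_U\le\sqrt3\,\kappa\,2^{-m}.
\]
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

The error bounds for dictionaries in~\cite{BN2} assume that a sparse least-squares problem can be solved quasi-optimally. That assumption is not needed here, because the support is known and~\eqref{eq:minres} is an ordinary $k\times r$ least-squares problem. For the dictionary of Theorem~\ref{thm:main} and fixed $p$, $\kappa$ and $\delta$, it is assembled from precomputed sketches and solved in $m^{3+o(1)}$ operations.

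\section{Lower bounds for a diffusion problem}\label{sec:lower}

Let $\xi=(\xi_1,\dots,\xi_p):(0,1)\to[-1,1]^p$ be a measurable map whose components, under the Lebesgue measure, are independent and have the arcsine distribution. For example, distribute the binary digits of $x$ cyclically among $p$ numbers $x_1,\dots,x_p$, and put $\xi_j(x)=\cos(\pi x_j)$. Consider
\begin{equation}\label{eq:pde}
-(a(\mu)u')'=0\ \text{ in }(0,1),\qquad u(0)=0,\quad(a(\mu)u')(1)=1,\qquad a(\mu)=1-\frac1{2p}\sum_{j=1}^p\mu_j\xi_j .
\end{equation}
We take $U=\{v\in H^1(0,1):v(0)=0\}$ with the norm $\|v'\|_{L^2}$, and denote the solution manifold by $\cM_p$. The problem has the form~\eqref{eq:problem}, and $1/2\le a(\mu)\le3/2$ for all $p$. Since $u(\mu)'=1/a(\mu)$, the map $u/4$ is $\frac12$-holomorphic.

\begin{theorem}\label{thm:lower}
Let $p,r,m,M$ be positive integers. If $d_r(\cM_p;M)<2^{-m}$, then
\begin{equation}\label{eq:lower}
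2r\ge\Bigl(\frac{m}{8p\log(2mM)}\Bigr)^p .
\end{equation}
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

This bound applies to all libraries, whether or not they come from a regular partition of $\cP$. Through~\eqref{eq:compare} it also applies to all dictionaries.

\begin{corollary}[Comparison of the widths]\label{cor:sharp}
Fix $p$ and let $r\to\infty$.
\begin{enumerate}
\item[(i)] For every $\nu\ge0$, $\ d_r(\cM_p;r^\nu)=\exp(-r^{1/p+o(1)})$.
\item[(ii)] For $1\le\nu\le p$, $\ \sigma_r(\cM_p;r^\nu)=\exp(-r^{\nu/p+o(1)})$.
\item[(iii)] For $\nu>p$, $\ \exp(-r^{1+1/p+o(1)})\le\sigma_r(\cM_p;r^\nu)\le\exp(-r^{1-o(1)})$.
\item[(iv)] If $p\ge2$ and $d_r(\cM_p;M_r)\le\sigma_r(\cM_p;r^p)$, then $M_r\ge\exp(r^{1-1/p-o(1)})$.
\end{enumerate}
\end{corollary}
\begin{proof}See the Appendix.\end{proof}

\begin{remark}
Snapshots alone separate dictionaries from libraries when $p$ grows. Let $p\to\infty$ and $m=p^3$. By Theorem~\ref{thm:snap}, the accuracy $2^{-m}$ is reached on $\cM_p$ with $p^{\mathcal{O}(\log\log p)}$ snapshots out of $K=p^{\mathcal{O}(p)}$. By~\eqref{eq:lower}, a library of $K^{\mathcal{O}(1)}$ subspaces with that accuracy must have dimension at least $p^{(1-o(1))p}$.
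\end{remark}

\section{Conclusion}

For holomorphic parameter dependence, the exponent $1/p$ of the Kolmogorov width constrains the number of vectors to be stored, but not the number to be used for one parameter value. Dictionaries of polynomial size give almost exponential convergence for every fixed number of parameters, with an explicit and stable online stage. Libraries of polynomial size do not improve the worst-case exponent of a single subspace.

These results concern rates. The constants of the construction are large, and we do not claim that it is competitive at ordinary accuracies. We leave open the exact exponent for $\nu>p$, which lies in $[1,1+1/p]$. We also do not know whether, for fixed $p$, the rate of Corollary~\ref{cor:rate} can be reached with snapshots only, and in particular by the greedy algorithm of~\cite{BN2}.

\section*{Appendix. Proofs of the results}

\begin{proof}[Proof of Proposition~\ref{prop:affine}]
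For $y\in\cP$, the operator $\sum_jy_j\bA_j=(\bA(y)-\bA(-y))/2$ has norm at most $a_{\max}$. Separating real and imaginary parts gives $\|\sum_jz_j\bA_j\|\le2a_{\max}\|z\|_\infty$ for $z\in\C^p$. If $\|z\|_\infty<1/(4\kappa)$, this is less than $a_{\min}/2$. By the Neumann series, $\bA(\mu+z)^{-1}$ then exists, is holomorphic, and has norm at most $2/a_{\min}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
Let $\omega(z)=z\prod_{j=1}^N(z^2-j^2)$, and let $\ell_i(z)=\omega(z)/((z-i)\omega'(i))$ be the Lagrange polynomials of the nodes $-N,\dots,N$. We have $|\omega(t)|\le t\,(N!)^2$ and $|\omega'(i)|=(N-i)!\,(N+i)!\ge(N!)^2$. Hence
\[
|\ell_i(t)|\le t/|i-t| .
\]
The Chebyshev polynomial $T_{N+1}$ is odd, so
\[
\varphi(z)=(-1)^{N/2}\,z^{-1}\,T_{N+1}\bigl(z/(N+1)\bigr)
\]
is a polynomial of degree $N$. At $z=(N+1)\sin\theta$ it equals $\sin((N+1)\theta)/((N+1)\sin\theta)$. Thus $\varphi(0)=1$, and $|\varphi(z)|\le\min\{1,1/|z|\}$ for real $|z|\le N+1$.

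Put $w_i=\ell_i(t)\varphi(i-t)$. If $\deg g\le N$, then $g(z)\varphi(z-t)$ has degree at most $2N$ and coincides with its Lagrange interpolant. Evaluation at $z=t$ gives $g(t)=\sum_iw_ig(i)$. Finally $|w_0|\le1$ and
\[
\sum_{i\ne0}|w_i|\le t\sum_{i\ge1}\Bigl(\frac1{(i-t)^2}+\frac1{(i+t)^2}\Bigr)\le(\pi^2-4)\,t\le6t,
\]
because each term of the series increases with $t\in(0,1/2]$, and its sum at $t=1/2$ is $\pi^2-4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rule}]
If $b=8$, then $L=0$, $r=1$, and there is nothing to prove. Assume $b>8$.

\emph{Exactness.} Initially $y\in2^{-b}\Z^P\subset2^{-b_L}\Z^P$. Level $l$ replaces points of $2^{-b_l}\Z^P$ by points of $2^{-b_{l-1}}\Z^P$. By~\eqref{eq:onelevel} it leaves the sum of $c\,\bF(y')$ over the list unchanged. This proves the identity in~\eqref{eq:rule}. The final weights are the products $\prod_lw_{i_l}(N_l,2^{-\beta_l})$, and $r=\prod_l(2N_l+1)$. They depend only on $\Delta$ and $b$.

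\emph{Weights.} Since $\beta_l\ge4$ and $D_l\ge1$, we have $b_{l-1}\ge4l+4$, and so $\beta_l\ge2l+2$. Proposition~\ref{prop:weights} gives
\[
\sum_i|c_i|\le\prod_{l\ge1}(1+6\cdot4^{-l-1})\le e^{1/2}<2 .
\]

\emph{Displacement.} From $D_l\le b$ we get $2N_l\le2^\lambda$. Also $\lambda(D_l-1)\le b_{l-1}/4$ and $D_l\le2^{D_l-1}$. Therefore
\[
N_l^{D_l}=\Delta D_lN_l^{D_l-1}\le\Delta(2N_l)^{D_l-1}\le\Delta\,2^{b_{l-1}/4}.
\]
By~\eqref{eq:move} and $\beta_l\le(b_{l-1}+1)/2$, level $l$ moves each coordinate by at most
\[
2^{1+\beta_l-b_{l-1}}N_l^{D_l}\le2^{3/2-b_{l-1}/4}\Delta\le2^{1/2-l}\Delta .
\]
The sum over $l\ge1$ is less than $2\Delta$.

\emph{Number of levels.} For $l<L$ we have $b_l<b$, so the minimum defining $D_l$ equals its first argument. Consequently
\[
b_l\ge\tfrac32b_{l-1}\qquad\text{and}\qquad\frac{b_l}{8\lambda}\ge\Bigl(\frac{b_{l-1}}{8\lambda}\Bigr)^2,\qquad1\le l<L .
\]
Let $l_1=\lceil\log(2\lambda)/\log(3/2)\rceil$ and $l_2=\lceil\log\lambda\rceil$, and suppose that $L>l_1+l_2$. The first inequality gives $b_{l_1}\ge16\lambda$. The second then gives $b_{l_1+l_2}\ge8\lambda\,2^{2^{l_2}}\ge2^\lambda>b$, which contradicts the definition of $L$. Since $1/\log(3/2)<2$, we conclude that $L\le l_1+l_2\le3\log\lambda+4$.

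\emph{Length.} We have $2N_l+1\le\frac52\Delta D_l$ and $D_l\le2b_l/b_{l-1}$. The second argument of the minimum in~\eqref{eq:levels} ensures that $b_L<b+\beta_L\le2b$. The product telescopes, and
\[
r\le(5\Delta)^L\,b_L/b_0\le b\,(5\Delta)^L .
\]

\emph{Cost.} Level $l$ produces $r_l=\prod_{j\ge l}(2N_j+1)$ points. Each costs $\mathcal{O}(PD_l)$ operations, for the digit expansion and Horner's scheme. Since $b_j\le(1+D_j)b_{j-1}$, we have
\[
D_l\le\lceil b_{l-1}/8\rceil\le\prod_{j<l}(2N_j+1)=r/r_l .
\]
So each level costs $\mathcal{O}(Pr)$ operations. The size of the integers is controlled by $b_L\le2b$ and the above bounds on $N_l^{D_l}$ and on the displacement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a center $\mu^0$ and write $\bF=\bF_{\mu^0}$. Since $J\rho\ge4$, the map $x\mapsto\bu(\mu^0+x/J)$ is holomorphic and bounded by $1$ for $\|x\|_\infty<4$. By~\eqref{eq:c1}, $\|\bt_\alpha\|_U\le4^{-|\alpha|}$. By~\eqref{eq:c3}, for $\mu=\mu^0+x/J$ with $x\in[-1,1]^p$,
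\begin{equation}\label{eq:e1}
\|\bu(\mu)-\bF(Y(x))\|_U\le4^{1-m}/3\le2^{-m-1}.
\end{equation}
The monomial that multiplies $\bt_\alpha$ in~\eqref{eq:lift} has degree $\sum_{j,i}\alpha_{j,i}\le|\alpha|$. Hence, for $y\in\C^P$ with $\|y\|_\infty\le2$,
\[
\|\bF(y)\|_U\le\sum_\alpha4^{-|\alpha|}2^{|\alpha|}=2^p .
\]
This bounds the vectors of $\cD$. By~\eqref{eq:c2} with $R=1$, it also shows that $\bF$ is $2^p$-Lipschitz on $[-1,1]^P$ for the norm $\|\cdot\|_\infty$. As $b=m+p$, the point $\hat y$ of Algorithm~\ref{alg:online} satisfies
\begin{equation}\label{eq:e2}
\bigl\|\bF(Y(x))-\bF\bigl(\hat y/(2\Delta)\bigr)\bigr\|_U\le2^p\,2^{-b}/(2\Delta)\le2^{-m-1}.
\end{equation}

Now apply Proposition~\ref{prop:rule} to the polynomial $y\mapsto\bF(y/(2\Delta))$, whose total degree is at most $ps(Q-1)\le\Delta$. We get
\[
\bF\bigl(\hat y/(2\Delta)\bigr)=\sum_{i=1}^rc_i\,\bF\bigl(e_i(\hat y)/(2\Delta)\bigr)=\sum_{i=1}^rc_i\bw_i(\mu).
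\]
Here $e_i(\hat y)\in2^{-8}\Z^P$ and $\|e_i(\hat y)\|_\infty\le4\Delta$. So $e_i(\hat y)/(2\Delta)$ lies on the grid in~\eqref{eq:dict}, and $\bw_i(\mu)\in\cD$. Together with~\eqref{eq:e1} and~\eqref{eq:e2}, this proves~\eqref{eq:main}.

It remains to count. Since $J\le5/\rho$ and $\Delta\le4ps\,m^{1/s}$,
\[
K\le J^p(2048\Delta+1)^{ps}\le(5m/\rho)^p\,(2^{14}ps)^{ps}.
\]
For $s=\lceil\sqrt{\log m}\rceil$, the logarithm of the last factor is $\mathcal{O}(\sqrt{\log m}\,\log\log m)$. Moreover $\log\Delta=\mathcal{O}(\sqrt{\log m})$ and $L=\mathcal{O}(\log\log m)$, while $r\le(m+p)(5\Delta)^L$. All implied constants depend only on $p$, and~\eqref{eq:sizes} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Let $0<\theta<\min\{\nu/p,1\}$ and $m=\lfloor r^\theta\rfloor$. For large $r$, the two bounds in~\eqref{eq:sizes} are at most $r^\nu$ and $r$, respectively. Hence $\sigma_r(\cM;r^\nu)\le2^{-m}$. Since $\theta$ is arbitrary, the claim follows.
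\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:snap}]
Take $r$ and the $c_i$ from Proposition~\ref{prop:rule} with $\Delta=2m$ and $b=m$. Define
\[
\Phi(x)=\bigl(\cos(256\pi x_j/q)\bigr)_{1\le j\le p},\qquad\bv=\bu\circ\Phi .
\]
The map $\Phi$ sends $\R^p$ onto $\cP$, and $2^{-8}\Z^p$ onto the Chebyshev grid. For $\theta\in\C$ we have $|\cos\theta-\cos(\operatorname{Re}\theta)|\le e^{|\operatorname{Im}\theta|}-1$, which is less than $\rho$ when $|\operatorname{Im}\theta|<\rho/2$. Our choice of $q$ gives $256\pi\cdot8\Delta/q\le\rho/2$. Thus $\bv$ is holomorphic and bounded by $1$ on every polydisc of radius $8\Delta$ with a real center.

Given $\mu$, choose $x\in\R^p$ with $\Phi(x)=\mu$, and $y\in2^{-m}\Z^p$ with $\|x-y\|_\infty\le2^{-m}$. Put $\mu^i=\Phi(e_i(y))$. By~\eqref{eq:c2},
\[
\|\bu(\mu)-\bv(y)\|_U\le2^{-m}/(8\Delta).
\]
Let $\bF$ be the Taylor polynomial of $\bv$ at $y$ of total degree $\Delta$. By~\eqref{eq:rule}, $\bv(y)=\bF(y)=\sum_ic_i\bF(e_i(y))$ and $\|e_i(y)-y\|_\infty\le2\Delta$. Estimate~\eqref{eq:c3} now gives
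\[
\Bigl\|\bv(y)-\sum_ic_i\bu(\mu^i)\Bigr\|_U\le\sum_i|c_i|\,\|(\bF-\bv)(e_i(y))\|_U\le\tfrac23\,4^{-2m}.
\]
The two errors add up to less than $2^{-m}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minres}]
The argument is the quasi-optimality argument of~\cite{BN2}. For each of the $K^r$ tuples $(\bw_1,\dots,\bw_r)$ of dictionary vectors, the space
\[
V=\bR_U^{-1}\operatorname{span}\{\bb,\ \bA_j\bw_i:\ 0\le j\le p,\ 1\le i\le r\}
\]
has dimension at most $(p+1)r+1$. By a union bound, \eqref{eq:embed} holds for all these spaces with probability at least $1-\delta$. On this event, for all $\mu\in\cP$ and $\bw\in U_r(\mu)$,
\begin{align*}
a_{\min}\|\bu(\mu)-\bu_r(\mu)\|_U&\le\sqrt2\,\|\bTheta\bR_U^{-1}(\bb-\bA(\mu)\bu_r(\mu))\|\\
&\le\sqrt2\,\|\bTheta\bR_U^{-1}(\bb-\bA(\mu)\bw)\|\le\sqrt3\,a_{\max}\|\bu(\mu)-\bw\|_U .
\end{align*}
Take for $\bw$ the combination given by Theorem~\ref{thm:main} or Theorem~\ref{thm:snap}.
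\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $X=m/(8\log(2mM))$. If $X\le p$, then~\eqref{eq:lower} is trivial. Otherwise let $d=\lceil X\rceil-1$, so that $p\le d<X\le m$. Suppose that~\eqref{eq:lower} fails. Then
\begin{equation}\label{eq:few}
2r<(X/p)^p\le\binom{d+p}{p}\le(2p)^d .
\end{equation}
We construct a $2r\times2r$ matrix $V$ and bound its singular value $s_{r+1}(V)$ from both sides.

\emph{Extraction of monomials.} Let $g_\mu=\sum_{i=0}^m(\mu\cdot\xi/(2p))^i$. Then $\|u(\mu)'-g_\mu\|_{L^2}\le2^{-m}$. For $|\alpha|\le m$, the coefficient of $\xi^\alpha$ in $g_\mu$ is $\tau_\alpha\mu^\alpha$, where
\[
\tau_\alpha=\frac{|\alpha|!}{\alpha!}(2p)^{-|\alpha|}\ge(2p)^{-|\alpha|}.
\]
The polynomials of total degree at most $m$ in $\xi$ form a subspace of $L^2(0,1)$. It has an orthonormal basis of at most $(m+1)^p$ products of the functions $1$ and $\sqrt2\,T_n(\xi_j)$, $1\le n\le m$. Chebyshev's differential equation gives $T_n^{(i+2)}(0)=(i^2-n^2)T_n^{(i)}(0)$, and hence $|T_n^{(i)}(0)|\le n^i$. So the coefficient of $\xi^\alpha$ in each basis function has modulus at most $2^{p/2}m^{|\alpha|}$.

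For $|\alpha|\le d$, consider the functional on this subspace that returns the coefficient of $\xi^\alpha$ divided by $\tau_\alpha$. Its norm is at most
\[
\Gamma=(2m+2)^{p/2}(2pm)^d .
\]
Extend it to $L^2(0,1)$ by orthogonal projection, and compose it with differentiation. We obtain a functional $\phi_\alpha$ on $U$ with
\begin{equation}\label{eq:extract}
\|\phi_\alpha\|\le\Gamma,\qquad|\phi_\alpha(u(\mu))-\mu^\alpha|\le\Gamma\,2^{-m}\quad\text{for all }\mu\in\cP .
\end{equation}

\emph{A nonsingular matrix.} Let $q=2dM$ and $G=\{0,1/q,\dots,(q-1)/q\}^p$. Since $d_r(\cM_p;M)<2^{-m}$, there are a subspace $W$ of dimension at most $r$ and a set $E\subset G$ with $\#E\ge\#G/M$ such that $\operatorname{dist}(u(\mu),W)\le2^{-m}$ for $\mu\in E$. By the Schwartz--Zippel lemma~\cite{Sch}, a nonzero polynomial of total degree at most $d$ vanishes on at most a fraction $d/q=1/(2M)$ of $G$. The monomials $\mu^\alpha$, $|\alpha|\le d$, are therefore linearly independent on $E$. By~\eqref{eq:few} we can choose $2r$ of them, and $2r$ points of $E$, such that the matrix $V=(\mu^\alpha)_{\mu,\alpha}$ is nonsingular.

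The matrix $q^dV$ has integer entries, so $|\det V|\ge q^{-2rd}$. The entries of $V$ lie in $[0,1]$, so its singular values are at most $2r$. It follows that $q^{-2rd}\le(2r)^rs_{r+1}(V)^r$, that is,
\begin{equation}\label{eq:sv}
s_{r+1}(V)\ge q^{-2d}/(2r).
\end{equation}

\emph{Approximation of low rank.} Let $\Pi$ be the orthogonal projection onto $W$. The matrix $(\phi_\alpha(\Pi u(\mu)))_{\mu,\alpha}$ has rank at most $r$. By~\eqref{eq:extract}, its entries differ from those of $V$ by at most $2\Gamma2^{-m}$. Hence $s_{r+1}(V)\le4r\Gamma2^{-m}$. Combining this with~\eqref{eq:sv}, \eqref{eq:few} and $p,d\le m$, we find
\[
2^m\le8r^2\Gamma q^{2d}\le2(2m+2)^{p/2}\bigl((2p)^3m\,(2dM)^2\bigr)^d\le(2mM)^{2p+6d}.
\]
But $2p+6d<8X$, so the right-hand side is less than $(2mM)^{8X}=2^m$. This contradiction proves~\eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
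The primitives of the functions $g_\mu$ above that vanish at $0$ lie in a subspace of $U$ of dimension at most $(m+1)^p$, and they approximate $\cM_p$ to accuracy $2^{-m}$. This gives the upper bound in~(i). The upper bounds in (ii) and (iii) follow from Corollary~\ref{cor:rate}, applied to $u/4$.

For the lower bounds, write Theorem~\ref{thm:lower} as
\begin{equation}\label{eq:final}
d_n(\cM_p;M)<2^{-m}\quad\Longrightarrow\quad m\le8p\,(2n)^{1/p}\log(2mM).
\end{equation}
Put $K=\lfloor r^\nu\rfloor$ and $m=\lceil r^\theta\rceil$. For large $r$, the inequality on the right fails in each of the following cases:
\[
(n,M)=(r,K),\ \theta>\tfrac1p;\qquad(n,M)=(K,1),\ \theta>\tfrac\nu p;\qquad(n,M)=(r,K^r),\ \theta>1+\tfrac1p .
\]
In view of~\eqref{eq:compare}, these cases give the lower bounds in (i), (ii) and (iii), respectively.

For (iv), take $1/p<\theta<1$. By (ii), $d_r(\cM_p;M_r)<2^{-m}$ for large $r$. Then~\eqref{eq:final} gives $\log M_r\ge c\,r^{\theta-1/p}$ for large $r$, with $c>0$ depending only on $p$. Since $\theta$ can be taken arbitrarily close to $1$, the claim follows.
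\end{proof}

\end{document}
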